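# Distributed Optimization without Memory: The Optimal Accuracy of Contracting Control Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Proutiere and Johansson showed that a network of first-order nodes can approximately minimize a sum of convex functions by using a large coupling gain $K$. For smooth, strongly convex objectives, their law has error $O(1/K)$. We determine how far this can be improved on a fixed graph with $N$ nodes, among continuous, memoryless, time-invariant laws that do not depend on the objectives and that contract in some norm. If the graph is strongly connected, and either it is bidirectional or the decision variable has even dimension, the least error at rate $\rho$ and overshoot $\Gamma$ is of order
$$\max\Big\{\Big(\frac{\rho}{K}\Big)^{N},\ \frac{\rho}{K\Gamma}\Big\}$$
for large $K/\rho$ and $\Gamma$. The constants depend on the graph and the condition number. The lower bound covers nonlinear laws. It is attained by a linear law with constant signed or complex coefficients. In discrete time, this law is a form of decentralized gradient descent that reaches a prescribed accuracy $\epsilon$ in $O(\log(1/\epsilon))$ iterations, with weights of size $O(\epsilon^{-1/N})$ and no auxiliary state. If all nodes respond to their gradients in the same way at consensus, the order $1/K$ cannot be improved. For scalar problems on a directed cycle, the best exponent is $2$ instead of $N$.

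## 1 Introduction

### 1.1 Motivation

In the model of Shi, Proutiere and Johansson [1], a node stores only its estimate of the minimizer. Its velocity depends on that estimate, the estimates of its neighbors, and its own gradient. Theorem 1 of [1] shows that, when the solution set is bounded, exact optimization in this model requires the local objectives to have a common minimizer. Theorem 2 of [1] shows that on bidirectional graphs the law
$$\dot x_i=K\sum_{j\in\mathcal N_i}a_{ij}(x_j-x_i)-\nabla f_i(x_i)\tag{1}$$
reaches any prescribed accuracy when $K$ is large. This leaves open how much gain a given accuracy requires at a given speed.

One might expect the error $1/K$ of (1) to be unavoidable, since at equilibrium the coupling must balance gradients of order one. Two nodes already show otherwise. With $g_i=\nabla f_i(x_i)$, consider
$$x_1^+=(\kappa+1)x_1-\kappa x_2-\frac{\eta g_1}{2(\kappa+1)},\qquad x_2^+=(\kappa+1)x_1-\kappa x_2+\frac{\eta g_2}{2\kappa}.$$
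Both gradient steps are small, and the second goes uphill. Yet $z=(\kappa+1)x_1-\kappa x_2$ satisfies $z^+=z-\eta(g_1+g_2)/2$, which is a descent step independent of $\kappa$. At a fixed point, $g_1+g_2=0$ and $x_1-x_2=\eta g_1/(2\kappa(\kappa+1))$. Weights of order $\kappa$ thus give disagreement of order $\kappa^{-2}$. We show that on a bidirectional graph each further node contributes one more power, and that no contracting law does better.

### 1.2 Related Works

The discrete counterpart of (1) is decentralized gradient descent [2]. For smooth, strongly convex objectives and a constant step $\alpha$, Yuan, Ling and Yin [3] obtained a convergence factor $1-\Theta(\alpha)$ and a bias $O(\alpha)$. This gives $O(\epsilon^{-1}\log(1/\epsilon))$ iterations to come within distance $\epsilon$ of the minimizer. Recent analyses expand the bias precisely [4] and optimize the step schedule [5], for the usual averaging weights and positive steps.

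Known ways around this bias use an additional resource. Examples are auxiliary states [6, 7], a special initialization together with Hessians [8], discontinuous adaptive coupling [9], time-varying gains [10], and several communication rounds per gradient step [11]. The closest impossibility result after [1] is due to Sundararajan, Van Scoy and Lessard [12]: no linear, time-invariant, homogeneous algorithm with one state vector per node is exact. It does not determine how small the bias can be at a given speed.

Several of our ingredients are known.

- Negative consensus weights appear in [13]. Laplacians with a single repeated nonzero eigenvalue are studied in [14, 15].
- Dividing local steps by the entries of a left eigenvector is standard on directed graphs [16].
- Realizing characteristic polynomials by perturbing a nilpotent matrix is the nilpotent-Jacobian method [17], applied to certain trees in [18]. Over $\mathbb C$, the diagonal alone suffices to assign any spectrum [19]. We also need null vectors without zero entries, and give a direct construction.
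- Our stability proof uses a dissipation inequality in the spirit of [20] and the norm construction of [21].
- The large transients of our laws are an instance of peaking [22].

### 1.3 Main Contribution

We consider smooth, strongly convex objectives on a fixed strongly connected graph. All laws are memoryless, independent of the objectives, and contracting, as defined in Section 3.

- Every such law, linear or not, has error at least of order $\max\{(\rho/K)^N,\rho/(K\Gamma)\}$ when $K\ge\rho$ (Theorem 1).
- For the laws admitted in [1], and for linear laws with real scalar coefficients and steps of one sign, the lower bound rises to order $\rho/K$ (Theorem 2).
- On bidirectional graphs, and on all strongly connected graphs in even dimension, linear laws attain the order in Theorem 1 for all large $K/\rho$ and $\Gamma$. The construction also works in discrete time (Theorems 3 and 4).
- With unrestricted overshoot, the order $(\rho/K)^2$ is attainable on every strongly connected graph in every dimension. It is optimal for scalar problems on directed cycles (Theorem 5).

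### 1.4 Paper Organization

Section 2 collects facts about contractions, and Section 3 defines the performance measures. Section 4 proves the lower bounds, and Section 5 constructs laws that attain them. Section 6 treats directed graphs without the restriction on the dimension. Section 7 concludes. Two lemmas are proved in the Appendix.

## 2 Preliminaries

### 2.1 Graphs and Matrices

Throughout, $\mathcal G$ is a fixed strongly connected digraph with $N\ge2$ nodes. We write $\mathcal N_i$ for the set of nodes with an arc into $i$. The graph is *bidirectional* if the reverse of every arc is an arc. A matrix $A$ is *supported on* $\mathcal G$ if $A_{ij}=0$ whenever $j\notin\mathcal N_i\cup\{i\}$.

An $N\times N$ matrix acts on $x=(x_1,\dots,x_N)\in\mathbb R^{mN}$ by $(Ax)_i=\sum_jA_{ij}x_j$. For even $m$ we identify $\mathbb R^m$ with $\mathbb C^{m/2}$, so complex matrices act in the same way. Inner products are always real, and transposes involve no conjugation.

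We use $|\cdot|$ for the Euclidean norm and its operator norm, and $\operatorname{adj}A$ for the adjugate. The all-ones vector is $\mathbf 1$, and
$$\mathbf 1z=(z,\dots,z),\qquad \Delta(x)=\max_{i,j}|x_i-x_j|.$$

### 2.2 Contractions

A continuous vector field $X$ on $\mathbb R^d$ *contracts at rate* $\rho>0$ in a norm $\|\cdot\|$ if any two solutions of $\dot x=X(x)$ satisfy
$$\|x(t)-x'(t)\|\le e^{-\rho t}\|x(0)-x'(0)\|$$
for all $t\ge0$ at which both are defined. A linear functional $\ell$ *supports* $v$ if it has dual norm one and $\ell(v)=\|v\|$.

**Lemma 1.** *(i) If $X$ contracts at rate $\rho$, then it has a unique equilibrium, and every maximal solution converges to it. Moreover, whenever $\ell$ supports $v$,*
$$\ell\big(X(x+v)-X(x)\big)\le-\rho\|v\|.\tag{2}$$
*In particular, $\|X(x+v)-X(x)\|\ge\rho\|v\|$.*

*(ii) If $\|T(x)-T(x')\|\le\theta\|x-x'\|$ for all $x,x'$, with $\theta<1$, then $T(x)-x$ contracts at rate $1-\theta$ in the same norm.*

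*Proof.* (i) Comparing a solution with its time shifts gives $\|\dot x(t)\|\le e^{-\rho t}\|\dot x(0)\|$. The solution therefore exists for all $t\ge0$ and converges to an equilibrium, which is unique by contraction. For solutions starting at $x$ and $x+v$, we have $\ell(x'(t)-x(t))\le e^{-\rho t}\|v\|$, with equality at $t=0$. Differentiating there gives (2).

(ii) The difference $v(t)$ of two solutions satisfies $e^t\|v(t)\|\le\|v(0)\|+\theta\int_0^te^s\|v(s)\|\,ds$. Apply Grönwall's inequality. $\square$

**Lemma 2.** *Let $X:\mathbb R^d\to\mathbb R^d$ be continuous, with $\|X(x)-X(x')\|\ge\rho\|x-x'\|$ in some norm. Then $\operatorname{vol}X(S)\ge\rho^d\operatorname{vol}S$ for every compact $S$.*

*Proof.* The inverse of $X$ on $X(S)$ is $\rho^{-1}$-Lipschitz. It therefore multiplies the $d$-dimensional Hausdorff measure of that norm by at most $\rho^{-d}$. This measure is translation invariant, and is a positive multiple of Lebesgue measure. $\square$

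## 3 Problem Definition

### 3.1 Objective

Node $i$ holds a function $f_i:\mathbb R^m\to\mathbb R$, and the network minimizes $F=\sum_if_i$. To measure exponential rates, we assume more than [1] does. Fix $\mu\in(0,1]$.

**A1.** Each $f_i$ is $\mu$-strongly convex and has a $1$-Lipschitz gradient.

Let $z_*$ be the minimizer of $F$, and put $\zeta=\max_i|\nabla f_i(z_*)|$. The nonempty intersection condition of [1] holds exactly when $\zeta=0$.

### 3.2 Information Flow and Computational Capacity

The only state of node $i$ is $x_i\in\mathbb R^m$. A *law* is a family $\Phi=(\Phi_i)$ defining the dynamics
$$\dot x_i=\Phi_i(x,g_i),\qquad g_i=\nabla f_i(x_i).\tag{3}$$

**A2.** Each $\Phi_i$ is continuous and depends on $x$ only through $x_i$ and $(x_j)_{j\in\mathcal N_i}$. The same law is used for all objectives satisfying A1.

We assume A1 and A2 throughout. The law may depend on the graph. It must be independent of the objectives, since otherwise it could contain $z_*$ as a parameter.

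A law is *homogeneous* if $\Phi_i(\mathbf 1z,g)$ does not depend on $i$. The laws of [1] have the form $\mathcal J(n_i,g_i)$, where $\mathcal J$ is common to all nodes and the neighboring information $n_i$ vanishes at consensus. They are all homogeneous.

### 3.3 Problem

**Definition 1.** (i) A law has *gain* $K>0$ if $|\Phi_i(x,g)-\Phi_i(x',g)|\le K\max_j|x_j-x'_j|$ for all $i,x,x',g$.

(ii) It has *rate* $\rho$ if, for every choice of objectives, (3) contracts at rate $\rho$ in some norm. The norm may depend on the objectives. The law has *overshoot* $\Gamma$ if these norms can be chosen with $|v|\le\|v\|\le\Gamma|v|$. The value $\Gamma=\infty$ imposes no restriction.

(iii) A law with a positive rate has *error* $\epsilon>0$ if, whenever $\zeta\le1$, its equilibrium $\bar x$ satisfies
$$\Delta(\bar x)\le\epsilon,\qquad F(\bar x_i)\le F(z_*)+\epsilon\quad(i=1,\dots,N).$$

Part (iii) is the global $\epsilon$-optimal consensus of [1], required uniformly over the objectives. Our problem is to determine $E(K,\rho,\Gamma)$, the infimum of the errors of laws with gain $K$, rate $\rho$ and overshoot $\Gamma$.

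## 4 Lower Bounds

### 4.1 General Laws

**Theorem 1.** *A law with gain $K$, rate $\rho$, overshoot $\Gamma$ and error $\epsilon\le1/4$ satisfies*
$$\epsilon\ \ge\ \max\Big\{\frac14\Big(\frac{\rho}{2K}\Big)^N,\ \frac{\rho}{2K\Gamma}\Big\}.$$

**Remark 1.** Our lower bounds use only quadratic objectives with identity Hessians. For a linear law, even one with matrix coefficients, these objectives all give the same system matrix. A stable linear system contracts, in a suitable norm, at every rate below its exponential decay rate. So for linear laws, the first bound holds with $\rho$ equal to the ordinary decay rate. For nonlinear laws, contraction in a norm is a real restriction. By Lemma 1(ii), the bounds also apply to iterations $x_i^+=x_i+\Phi_i(x,g_i)$ with contraction factor $1-\rho$.

The proof starts from the fact that an accurate law is slow at consensus, even far from the minimizer. A single node cannot tell whether the other gradients cancel its own.

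**Lemma 3.** *Under the assumptions of Theorem 1, $|\Phi_i(\mathbf 1z,g)|\le K\epsilon$ for all $i$, all $z\in\mathbb R^m$ and all $|g|\le1/2$.*

*Proof.* Fix $i,z,g$ and a node $j\ne i$. For $w$ in the ball $\mathcal B=\{w:|w-z|\le1/2\}$, put $q=g+w-z$ and
$$f_i(u)=\tfrac12|u-w|^2+\langle q,u\rangle,\qquad f_j(u)=\tfrac12|u-w|^2-\langle q,u\rangle.$$
Give all other nodes the objective $\frac12|u-w|^2$. Then $z_*=w$ and $\zeta=|q|\le1$. The equilibrium $\bar x(w)$ satisfies $\frac N2|\bar x_l(w)-w|^2\le\epsilon$, so $|\bar x_l(w)-w|\le1/2$ for every $l$.

The map $w\mapsto\bar x(w)$ is bounded. Its graph is closed, because $\Phi$ is continuous and equilibria are unique. Hence it is continuous. By Brouwer's theorem, the self-map $w\mapsto z+w-\bar x_i(w)$ of $\mathcal B$ has a fixed point. There $\bar x_i=z$ and $\nabla f_i(\bar x_i)=g$, so $\Phi_i(\bar x,g)=0$. Since $\max_l|\bar x_l-z|\le\epsilon$, the gain bound gives the claim. $\square$

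*Proof of Theorem 1.* Take $f_i(u)=\frac12|u|^2$ for all $i$. The vector field is $X_i(x)=\Phi_i(x,x_i)$. By Lemma 3 and the gain bound,
$$|X_i(x)|\le2K\epsilon\quad\text{whenever } |z|\le\tfrac14\text{ and }\max_j|x_j-z|\le\epsilon.\tag{4}$$
Thus $X$ maps the tube
$$S=\{x:\ |x_1|\le1/4,\ |x_j-x_1|\le\epsilon\text{ for }j\ge2\}$$
into a product of $N$ balls of radius $2K\epsilon$. Apply Lemmas 1 and 2, and cancel the volumes of the unit balls. This gives
$$\rho^{mN}\big(\epsilon^{N-1}/4\big)^m\le(2K\epsilon)^{mN},$$
which is the first bound.

For the second, take $|z|=1/2$. Lemmas 1 and 3 give
$$\rho\sqrt N\le\rho\,\|2\cdot\mathbf 1z\|\le\|X(\mathbf 1z)-X(-\mathbf 1z)\|\le2\Gamma\sqrt N K\epsilon.\qquad\square$$

### 4.2 Homogeneous Laws and Steps of One Sign

**Theorem 2.** *Let a law have gain $K$, rate $\rho$ and error $\epsilon\le1/(8N)$.*

*(i) If it is homogeneous, then $\epsilon\ge\rho/(2K)$.*

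*(ii) Suppose $\Phi_i(x,g)=(Ax)_i-\alpha_ig$, where $A$ is a real $N\times N$ matrix, $A\mathbf 1=0$, and $\alpha_i\in\mathbb R$. If the $\alpha_i$ have one sign, or if the off-diagonal entries of $A$ are nonnegative, then $\epsilon\ge\rho/(4NK)$.*

*Proof.* Let $X$ be as in the proof of Theorem 1.

(i) We have $X(\mathbf 1z)=\mathbf 1\psi(z)$ for a continuous map $\psi:\mathbb R^m\to\mathbb R^m$. In the norm $z\mapsto\|\mathbf 1z\|$, this map satisfies the hypothesis of Lemma 2. By Lemma 3, it sends the ball of radius $1/2$ into the ball of radius $K\epsilon$. Hence $\rho/2\le K\epsilon$.

(ii) The eigenvalues of $A-\operatorname{diag}(\alpha)$ have real parts at most $-\rho$. Therefore $G=(\operatorname{diag}(\alpha)-A)^{-1}$ exists and $|\operatorname{tr}G|\le N/\rho$.

Fix a unit vector $e$. Give node $j$ the objective $\frac12|u-e|^2$, and give the others $\frac12|u|^2$. Then $z_*=e/N$, $\zeta\le1$ and $\bar x_j=\alpha_jG_{jj}e$. Since $|\bar x_j-z_*|\le\sqrt{2\epsilon/N}\le1/(2N)$, we get
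$$\alpha_jG_{jj}\ge\frac1{2N}.$$
Lemma 3 gives $|\alpha_j|\le2K\epsilon$. If the $\alpha_j$ have one sign, it follows that $|\operatorname{tr}G|\ge1/(4K\epsilon)$, which proves the bound.

If $A$ has nonnegative off-diagonal entries, then $G=\int_0^\infty e^{t(A-\operatorname{diag}(\alpha))}dt$ is entrywise nonnegative. The displayed inequality then forces every $\alpha_j$ to be positive. $\square$

**Remark 2.** With symmetric positive weights on a bidirectional graph, (1) has rate $\mu$, overshoot $1$ and gain $O(K)$. Its error is $O(1/K)$, for instance by Lemma 5 below. So it has the optimal order in $K$ among the contracting laws admitted in [1]. A linear law of the form in (ii) can have a better order only if some nodes step up their gradients while others step down.

## 5 Optimal Laws

From now on, $c,C,C_1$ denote positive constants that depend only on $\mathcal G$ and $\mu$. The values of $c$ and $C$ may change between occurrences.

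**A3.** The graph $\mathcal G$ is bidirectional, or $m$ is even.

We take $\mathbb F=\mathbb R$ if $\mathcal G$ is bidirectional, and $\mathbb F=\mathbb C$ otherwise. Consider the iteration
$$x_i(k+1)=\sum_{j}P_{ij}x_j(k)-\alpha_i\nabla f_i\big(x_i(k)\big).\tag{5}$$

**Theorem 3.** *Let A3 hold. For every $\kappa\ge C$ and $0<\eta\le1/(20N)$, there are a matrix $P\in\mathbb F^{N\times N}$ supported on $\mathcal G$, with $P\mathbf 1=\mathbf 1$ and $|P|\le C\kappa$, and steps $\alpha_i\in\mathbb F\setminus\{0\}$ with the following property. For all objectives satisfying A1, the iteration (5) has a fixed point $\bar x$, and from every initial state*
$$|x(k)-\bar x|\le C\kappa^{N-1}\Big(1-\frac{\eta\mu}4\Big)^k|x(0)-\bar x|,\qquad \max_i|\bar x_i-z_*|\le C\eta\zeta\kappa^{-N}.$$

**Theorem 4.** *Let A3 hold. If $K\ge C\rho$ and $C\le\Gamma\le\infty$, then*
$$c\max\Big\{\Big(\frac\rho K\Big)^N,\frac{\rho}{K\Gamma}\Big\}\ \le\ E(K,\rho,\Gamma)\ \le\ C\max\Big\{\Big(\frac\rho K\Big)^N,\frac{\rho}{K\Gamma}\Big\}.$$
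*The upper bound is attained by a linear law.*

**Remark 3.** Given $\epsilon\le1$, take $\eta=1/(20N)$ and $\kappa=C\epsilon^{-1/N}$ in Theorem 3. If $\zeta\le1$, all nodes are within $\epsilon$ of $z_*$ once
$$k\ge\frac{80N}{\mu}\log\frac{C\,(1+|x(0)-\mathbf 1z_*|)}{\epsilon^2}.$$
Each iteration uses one exchange with the neighbors and one gradient. No counter or past value is stored.

**Remark 4.** The laws in Theorem 4 have the form $\mathcal J_i(n_i,g_i)$, where $n_i$ is a linear combination of the differences $x_j-x_i$ and $\mathcal J_i(0,\cdot)$ is injective. The only structural requirement of [1] that they drop is that $\mathcal J_i$ be the same at all nodes. At a fixed rate, this lowers the gain needed for error $\epsilon$ from order $\epsilon^{-1}$ to order $\epsilon^{-1/N}$. The cost is an overshoot of order $\epsilon^{-(N-1)/N}$, which is necessary at that gain by Theorem 1. The weights are tuned to the whole graph, and we make no claim about robustness to noise or to errors in the weights.

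### 5.1 Preliminary Lemmas

Suppose $P$ and $\pi$ satisfy
$$P\mathbf 1=\mathbf 1,\qquad\pi^TP=\pi^T,\qquad\pi^T\mathbf 1=1,\qquad\pi_i\ne0\text{ for all }i.\tag{6}$$
We always use the steps $\alpha_i=\eta/(N\pi_i)$. With $D=\operatorname{diag}(\pi)$ and $g(x)=(\nabla f_i(x_i))_i$, the iteration (5) becomes $x^+=T(x)$, where
$$T(x)=Px-\frac\eta ND^{-1}g(x).$$
Every fixed point satisfies
$$(P-I)\bar x=\frac\eta ND^{-1}g(\bar x),\qquad\sum_i\nabla f_i(\bar x_i)=0.\tag{7}$$
The second identity follows from the first on multiplying by $\pi^T$.

Our aim is to make all the $\pi_i$ large, although they sum to one. By (7), this makes the disagreement small. The first lemma shows when it can be done without slowing the iteration. Its proof is in Appendix A.1.

**Lemma 4.** *Let (6) hold and $0<\eta\le1/4$. Put $\theta=1-\eta\mu/4$, $Q_k=P^k-\mathbf 1\pi^T$, and*
$$M=\frac1N\sum_{k\ge0}\theta^{-k-1}|Q_kD^{-1}|,\qquad B=\sqrt N|\pi|+\sum_{k\ge0}\theta^{-k}|Q_k|.$$
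*If $\eta M\le1/5$, there is a norm with $|v|\le\|v\|\le(4+3\sqrt M)B|v|$ in which $T$ is $\theta$-Lipschitz for all objectives satisfying A1.*

The second lemma converts small disagreement into accuracy.

**Lemma 5.** *Suppose $\sum_i\nabla f_i(\bar x_i)=0$ and $\Delta(\bar x)\le\beta\max_i|\nabla f_i(\bar x_i)|$, where $0<\beta\le\mu/2$. Then $\Delta(\bar x)\le2\beta\zeta$ and $|\bar x_i-z_*|\le2\beta\zeta/\mu$. If $\zeta\le1$, the inequalities of Definition 1(iii) hold with $\epsilon=N\beta/\mu$.*

*Proof.* Write $\Delta=\Delta(\bar x)$. By A1,
$$N\mu|\bar x_i-z_*|\le|\nabla F(\bar x_i)|=\Big|\sum_j\big(\nabla f_j(\bar x_i)-\nabla f_j(\bar x_j)\big)\Big|\le N\Delta.$$
Hence $\Delta\le\beta(\zeta+\Delta/\mu)\le\beta\zeta+\Delta/2$, which gives the first two claims. For the last, use $F(\bar x_i)-F(z_*)\le\frac N2|\bar x_i-z_*|^2$. $\square$

The third lemma supplies the weights, and is where A3 is needed. Its proof is in Appendix A.2.

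**Lemma 6.** *Let $\mathbb F=\mathbb C$, or let $\mathbb F=\mathbb R$ and $\mathcal G$ be bidirectional. There is a smooth map $p\mapsto A(p)\in\mathbb F^{N\times N}$, defined for all monic polynomials $p$ of degree $N$ over $\mathbb F$ near $s^N$, such that:*

*(i) $A(p)$ is supported on $\mathcal G$ and $\det(sI-A(p))=p(s)$;*

*(ii) no entry of $\operatorname{adj}A(s^N)$ is zero.*

### 5.2 Proof of Theorem 3

*Step 1. The weights.* For $\omega$ in a small interval $[0,\omega_0]$, take the matrix of Lemma 6 with $p(s)=s(s+\omega)^{N-1}$. It is singular and its adjugate has no zero entry. So it has rank $N-1$, and the first column of its adjugate is a null vector that is continuous in $\omega$ and has no zero entry.

Conjugate by the diagonal matrix of this vector. We obtain a continuous family $A_\omega$, supported on $\mathcal G$, with
$$\ker A_\omega=\operatorname{span}\mathbf 1,\qquad\operatorname{adj}(-A_\omega)=\mathbf 1u_\omega^T.$$
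Here $u_\omega$ is a continuous left null vector without zero entries, also at $\omega=0$. By Jacobi's formula,
$$u_\omega^T\mathbf 1=\operatorname{tr}\operatorname{adj}(-A_\omega)=p'(0)=\omega^{N-1}.$$

Set $\omega=1/\kappa$, $P=I+\kappa A_\omega$ and $\pi=\kappa^{N-1}u_\omega$. Then (6) holds. Compactness of $[0,\omega_0]$ gives
$$|P|\le C\kappa,\qquad c\kappa^{N-1}\le|\pi_i|\le C\kappa^{N-1},\qquad\Delta(x)\le\frac C\kappa|(P-I)x|.\tag{8}$$
The last estimate holds because the smallest nonzero singular value of $A_\omega$ is bounded away from zero.

The characteristic polynomial of $P$ is $(s-1)s^{N-1}$, so $(P-I)P^{N-1}=0$. The columns of $P^{N-1}$ are therefore multiples of $\mathbf 1$. Since $\pi^TP^{N-1}=\pi^T$, we get $P^{N-1}=\mathbf 1\pi^T$.

*Step 2. Convergence.* We have $Q_k=0$ for $k\ge N-1$. For $k\le N-2$ and large $\kappa$, (8) gives
$$|Q_kD^{-1}|\le|P|^k|D^{-1}|+|\mathbf 1\mathbf 1^T|\le C/\kappa+N\le2N.$$
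Since $\eta\le1/(20N)$, we have $\theta^{N-1}\ge1/2$. Thus $M\le4N$, $\eta M\le1/5$ and $B\le C\kappa^{N-1}$. By Lemma 4, $T$ is a $\theta$-contraction in a norm with
$$|v|\le\|v\|\le C\kappa^{N-1}|v|.$$
This gives the fixed point and the first estimate.

*Step 3. Accuracy.* By (7) and (8),
$$\Delta(\bar x)\le C\eta\kappa^{-N}\max_i|\nabla f_i(\bar x_i)|.$$
For large $\kappa$, Lemma 5 applies with $\beta=C\eta\kappa^{-N}$ and gives the second estimate. $\square$

### 5.3 Proof of Theorem 4

The lower bound follows from Theorem 1. Errors above $1/4$ satisfy it trivially.

For the upper bound, use the map $T$ just constructed and the law
$$\dot x=\frac{4\rho}{\eta\mu}\big(T(x)-x\big).$$
By Lemmas 1(ii) and 5 and the preceding proof, it has rate $\rho$, gain $C_1\rho\kappa/\eta$, overshoot $C_1\kappa^{N-1}$ and error $C_1\eta\kappa^{-N}$. Choose
$$\kappa=\min\Big\{\frac{K}{20NC_1\rho},\ \Big(\frac\Gamma{C_1}\Big)^{1/(N-1)}\Big\},\qquad\eta=\frac{C_1\rho\kappa}K.$$
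Then $\eta\le1/(20N)$, and $\kappa$ is large enough when $K/\rho$ and $\Gamma$ are large. The gain is at most $K$ and the overshoot is at most $\Gamma$. The error is $C_1^2(\rho/K)\kappa^{1-N}$, which has the required order. $\square$

### 5.4 An Explicit Example

Lemma 6 does not give explicit constants. On a path, a different choice of weights does. It is the Ehrenfest urn [23] with one of its two resampling probabilities made negative.

Number the nodes of a bidirectional path $0,\dots,n$, where $n=N-1$. Put
$$(Px)_i=x_i+(1+\kappa)\frac{n-i}n(x_{i+1}-x_i)-\kappa\frac in(x_{i-1}-x_i),\qquad\pi_i=\binom ni(1+\kappa)^i(-\kappa)^{n-i}.$$
All entries of $P$ have modulus at most $1+\kappa$.

**Proposition 1.** *Let $\kappa\ge\mu^{-1/N}$, $t_N=N(1+\log N)$ and $\eta=1/(100t_N)$. With these weights and $\alpha_i=\eta/(N\pi_i)$, the iteration (5) contracts in some norm with factor $1-\mu/(400t_N)$. Its fixed point satisfies $\max_i|\bar x_i-z_*|\le\zeta\kappa^{-N}/\mu$.*

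For example, $\kappa=2$ gives weights bounded by $3$ and a bias exponentially small in $N$, at a rate of order $\mu/(N\log N)$, once $2^N\ge1/\mu$.

*Proof.* For $0\le i<n$,
$$\pi_iP_{i,i+1}=\pi_{i+1}P_{i+1,i}=w_i,\qquad w_i:=\binom{n-1}i(1+\kappa)^{i+1}(-\kappa)^{n-i}.$$
Together with the binomial theorem, this proves (6). Also $|w_i|\ge\kappa^N$.

To estimate $M$, put $\nu(1)=1+\kappa$ and $\nu(0)=-\kappa$. Define a signed kernel $\hat P$ on $\{0,1\}^n$ by choosing a coordinate uniformly and replacing it by $b\in\{0,1\}$ with weight $\nu(b)$. On functions of the number of ones, $\hat P$ acts as $P$. The replacement operators commute and are idempotent. Let $U$ be the set of coordinates seen in $k$ independent uniform draws. Then
$$\frac{\hat P^k(\xi,\xi')}{\prod_l\nu(\xi'_l)}=\mathbb E\prod_{l\notin U}\frac{1_{\{\xi_l=\xi'_l\}}}{\nu(\xi'_l)}.$$
The product on the right has modulus at most one, and equals one if $U$ contains every coordinate. The probability that $U$ misses a coordinate is at most $Ne^{-k/N}$. Averaging over the $\xi'$ with $j$ ones gives
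$$\big|(P^k)_{ij}/\pi_j-1\big|\le2\min\{1,Ne^{-k/N}\}\le2\big(Ne^{-k/N}\big)^{1/(1+\log N)}\le2e^{1-k/t_N}.$$
The same bound holds for $|Q_kD^{-1}|/N$. Since $\theta^{-1}\le e^{1/(2t_N)}$ and $t_N>3$,
$$M\le2e^{1+1/(2t_N)}(2t_N+1)\le20t_N.$$
So Lemma 4 applies.

Finally, multiply row $j$ of the first identity in (7) by $\pi_j$, and sum over $j\le i$. This gives
$$w_i(\bar x_{i+1}-\bar x_i)=\frac\eta N\sum_{j\le i}\nabla f_j(\bar x_j).$$
Hence $\Delta(\bar x)\le N\eta\kappa^{-N}\max_j|\nabla f_j(\bar x_j)|$. Apply Lemma 5 with $\beta=\kappa^{-N}/2$. $\square$

## 6 Directed Graphs in Arbitrary Dimension

Without A3, the order $\rho/K$ can still be improved, but the exponent $N$ may be unattainable.

**Theorem 5.** *(i) For every strongly connected $\mathcal G$, every $m\ge1$ and every $K\ge C\rho$, we have $E(K,\rho,\infty)\le C(\rho/K)^2$.*

*(ii) Let $\mathcal G$ be a directed cycle and $m=1$. Every law with gain $K$, rate $\rho$ and error $\epsilon\le1/4$ satisfies $\epsilon\ge\big(\rho/(12NK)\big)^2$.*

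On a directed cycle, the optimal exponent is therefore $2$ for $m=1$ and $N$ for $m=2$.

### 6.1 Proof of Theorem 5(i)

Take the matrix with off-diagonal entries $1_{\{j\in\mathcal N_i\}}$ and zero row sums. Separating the first node, write it as
$$\begin{pmatrix}-a^T\mathbf 1&a^T\\R\mathbf 1&-R\end{pmatrix}.$$
By strong connectivity and the Perron–Frobenius theorem, $-R$ is Hurwitz and the left null vector $(1,a^TR^{-1})$ is positive. Put $\varphi(s)=a^T(sI+R)^{-1}\mathbf 1$. For $\operatorname{Re}s\ge0$, this is the Laplace transform of the positive function $a^Te^{-Rt}\mathbf 1$. Hence $\varphi'(0)<0<\varphi(0)$, and $\operatorname{Re}\varphi(s)<\varphi(0)$ when $\operatorname{Re}s\ge0$ and $s\ne0$.

Multiply the first row by $-\gamma$, where $\gamma=(1-\omega)/\varphi(0)$, and call the result $A_\omega$. A Schur complement gives
$$\det(sI-A_\omega)=s\det(sI+R)\big(1-\gamma\varphi(s)\big).$$
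At $\omega=0$, zero is a double eigenvalue and all others have negative real part. For small $\omega>0$, the spectrum consists of $0$, a simple eigenvalue $-\lambda$ with $\lambda\sim\omega\varphi(0)/|\varphi'(0)|$, and $N-2$ eigenvalues in a fixed compact subset of the open left half-plane.

Let $\Pi$ be the spectral projector of these last eigenvalues. For a small fixed $h>0$, put
$$P=I+hA_\omega,\qquad\pi^T=\omega^{-1}(1,-\gamma a^TR^{-1}).$$
Then (6) holds and $c/\omega\le|\pi_i|\le C/\omega$. A contour integral gives $|P^k\Pi|\le C\theta_0^k$, with $\theta_0<1$ independent of small $\omega$. Since
$$Q_k=P^k\Pi+(1-h\lambda)^k(I-\Pi-\mathbf 1\pi^T),$$
we obtain $|Q_kD^{-1}|\le C(1-c\omega)^k$. Consequently $M\le C/\omega$, uniformly for $\eta\le c\omega$. Lemma 4 therefore applies when $\eta$ is a sufficiently small fixed multiple of $\omega$.

The matrix $A_\omega$ has kernel $\operatorname{span}\mathbf 1$, also at $\omega=0$, so $\Delta(x)\le C|(P-I)x|$. By (7) and Lemma 5, the law $\dot x=T(x)-x$ has error at most $C\omega^2$. It has gain $C$ and rate $c\omega$. Rescale time to make the rate $\rho$, and take $\omega=C\rho/K$. $\square$

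### 6.2 Proof of Theorem 5(ii)

*Step 1. An averaged Jacobian.* Let $X$ be as in the proof of Theorem 1. Let $Y$ be its convolution with a smooth probability density supported in $[-\epsilon,\epsilon]^N$. Write $Y'$ for the Jacobian of $Y$, and put
$$J=2\int_{-1/4}^{1/4}Y'(t\mathbf 1)\,dt.$$
Inequality (2) is preserved by averaging over $x$. Replacing $v$ by $hv$ and letting $h\downarrow0$ gives $\ell(Jv)\le-\rho\|v\|$ whenever $\ell$ supports $v$. Thus $\|(I-hJ)v\|\ge(1+h\rho)\|v\|$ for $h>0$. Since $e^{tJ}=\lim_n(I-tJ/n)^{-n}$, we get $\|e^{tJ}\|\le e^{-\rho t}$. All eigenvalues of $J$ therefore have real part at most $-\rho$.

On the cycle, $(Jv)_i=-d_iv_i+a_iv_{i-1}$ with $|a_i|\le K$. Also $J\mathbf 1=2\big(Y(\mathbf 1/4)-Y(-\mathbf 1/4)\big)$. So (4) gives
$$|a_i-d_i|\le r:=8K\epsilon,\qquad|d_i|\le3K.$$

*Step 2. The characteristic polynomial.* It is $\chi(s)=\prod_i(s+d_i)-\prod_ia_i$. Reorder the pairs $(d_i,a_i)$ so that $d_1\le\dots\le d_N$. The derivative $\chi'$ has a root in $[-d_2,-d_1]$. By the Gauss–Lucas theorem, this root is at most $-\rho$. Hence $\rho\le d_i\le3K$ for $i\ge2$.

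If $r>\rho/(8N)$, then $\epsilon>\rho/(64NK)\ge\rho^2/(192NK^2)$, which suffices because $N\ge2$. So assume $r\le\rho/(8N)$.

Let $S=\sum_{i\ge2}1/d_i$ and $S_2=\sum_{2\le i<j}1/(d_id_j)$. Then $rS\le1/8$ and $0\le S_2\le S^2/2$. Write $\chi(s)/\prod_{i\ge2}d_i=b_0+b_1s+b_2s^2+\cdots$, where
$$b_0=d_1-a_1\prod_{i\ge2}\frac{a_i}{d_i},\qquad b_1=1+d_1S,\qquad b_2=S+d_1S_2.$$
These coefficients are positive because $\chi$ is Hurwitz. Its roots have modulus at least $\rho$, so
$$b_1\le\frac N\rho\,b_0,\qquad b_2\le\frac{N^2}{2\rho^2}\,b_0.$$

*Step 3. Comparison of coefficients.* From $b_1>0$ we get $d_1>-1/S$. Hence $b_2\ge S/2\ge1/(6K)$. The product in $b_0$ differs from one by at most $e^{rS}-1\le2rS$. Therefore
$$b_0\le2r(1+|d_1|S)\le2r(2+b_1)\le4r+b_0/4,$$
and $b_0\le6r$. It follows that $1/(6K)\le3N^2r/\rho^2=24N^2K\epsilon/\rho^2$, which is the claim. $\square$

## 7 Conclusions

For smooth, strongly convex objectives, the law of [1] has the best possible order of error among homogeneous contracting laws. When the nodes may respond differently to their gradients, the best order at a fixed rate becomes $K^{-N}$, on connected bidirectional graphs and, in even dimension, on all strongly connected graphs. Theorem 4 gives the overshoot that each intermediate accuracy requires.

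We have not determined the exponent for general digraphs in odd dimension. It lies between $2$ and $N$, and both extremes occur. We also leave open the best dependence of the constants on the graph, and the corresponding bounds for nonlinear laws that converge without contracting in any norm.

## Appendix

### A.1 Proof of Lemma 4

For any $x,x'$, there is a real symmetric matrix $H$ with $\mu I\preceq H\preceq I$ and $g(x)-g(x')=H(x-x')$. For smooth objectives, it is the average Hessian on the segment. The general case follows by mollifying and passing to a subsequence. It therefore suffices to study
$$e(k+1)=Pe(k)-\frac\eta ND^{-1}\delta(k),\qquad\delta(k)=H(k)e(k),$$
for arbitrary sequences of such matrices.

*Step 1. A dissipation inequality.* Put $v=\mathbf 1\pi^Te$ and $y=e-v$. Then
$$v(k+1)=v(k)-\frac\eta N\mathbf 1\mathbf 1^T\delta(k),\qquad y(k)=Q_ke(0)-\frac\eta N\sum_{j<k}Q_jD^{-1}\delta(k-1-j).\tag{9}$$
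The matrix $\mathbf 1\mathbf 1^T/N$ is the orthogonal projector onto the consensus subspace, which contains $v$. Omitting the argument $k$ on the right, we obtain
$$|v(k+1)|^2\le|v|^2-2\eta\langle e,\delta\rangle+2\eta|y||\delta|+\eta^2|\delta|^2.$$
The bounds on $H$ give
$$2\langle e,\delta\rangle\ge|\delta|^2+\mu|e|^2\ge|\delta|^2+\tfrac\mu2|v|^2-|y|^2.$$
Also $2|y||\delta|\le4|y|^2+|\delta|^2/4$. Using $\eta\le1/4$ and $1-\eta\mu/2\le\theta^2$, we conclude that
$$|v(k+1)|^2\le\theta^2|v(k)|^2+\eta\big(5|y(k)|^2-\tfrac12|\delta(k)|^2\big).\tag{10}$$

*Step 2. Summation.* Write $[u]_n^2=\sum_{k=0}^n\theta^{-2k}|u(k)|^2$ and $b=B|e(0)|$. The constant $B$ is finite because $M$ is. We have $|v(0)|\le b$. Young's convolution inequality applied to (9) gives
$$[y]_n\le b+\eta M[\delta]_n.\tag{11}$$
In particular, $5[y]_n^2\le10b^2+\frac25[\delta]_n^2$. Multiply (10) by $\theta^{-2k}$ and sum over $0\le k\le n$. The terms in $v$ telescope, leaving
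$$\theta^{-2n}|v(n+1)|^2+\frac\eta{10}[\delta]_n^2\le b^2+10\eta b^2\le4b^2.$$
Since $\theta\ge15/16$, it follows that $\theta^{-k}|v(k)|\le3b$ for all $k$. By (11) and $\eta M\le1/5$,
$$\theta^{-k}|y(k)|\le b+\sqrt{40\eta}\,Mb\le(1+3\sqrt M)b.$$
Thus $\theta^{-k}|e(k)|\le(4+3\sqrt M)B|e(0)|$.

*Step 3. The norm.* Define $\|w\|$ as the supremum of $\theta^{-k}|e(k)|$ over all $k\ge0$ and all sequences $H(\cdot)$, with $e(0)=w$. It is a supremum of seminorms, and it satisfies the stated two-sided bound. So it is a norm. By construction, $\|e(1)\|\le\theta\|e(0)\|$ for every choice of $H(0)$. $\square$

### A.2 Proof of Lemma 6

We prove the statement for a growing sequence of induced subgraphs. For a single node, take $A(s-a)=(a)$, whose adjugate is $(1)$.

Suppose the map $A(\cdot)$ has been constructed on a proper subset $W$ of $n$ nodes. By strong connectivity, there is a walk
$$v\to w_1\to\dots\to w_k\to u,\qquad k\ge1,$$
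where $u,v\in W$ may coincide and the $w_l$ are distinct nodes outside $W$. In the bidirectional case, take $k=1$ and $u=v$. We extend the construction to $W\cup\{w_1,\dots,w_k\}$. Below, $e_j$ denotes a coordinate vector of the appropriate block.

*Step 1. The enlarged matrix.* Let $\gamma=[\operatorname{adj}(-A(s^n))]_{vu}$, which is nonzero by (ii). For a monic polynomial $q$ of degree $n$ and real $\omega$, put $q_\omega(s)=\omega^nq(s/\omega)$. This is polynomial in $\omega$, and equals $s^n$ at $\omega=0$.

For $b\in\mathbb F^k$, let $L$ be the $k\times k$ lower bidiagonal matrix with diagonal $\omega b_1,\dots,\omega b_k$ and ones on the subdiagonal. Define
$$A'=\begin{pmatrix}A(q_\omega)&-\gamma^{-1}\omega^{n+k}e_ue_k^T\\ e_1e_v^T&L\end{pmatrix}.$$
This matrix is supported on the enlarged subgraph. We have $[(sI-L)^{-1}]_{k1}=\prod_l(s-\omega b_l)^{-1}$. For $\omega\neq0$, a Schur complement and the rank-one determinant formula give
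$$\omega^{-n-k}\det(\omega\sigma I-A')=q(\sigma)\prod_{l=1}^k(\sigma-b_l)+\gamma^{-1}\big[\operatorname{adj}\big(\omega\sigma I-A(q_\omega)\big)\big]_{vu}.$$
Call the right side $\Psi(\omega,q,b)$. It is monic of degree $n+k$ in $\sigma$. It is smooth in its parameters through $\omega=0$, where
$$\Psi(0,q,b)=q(\sigma)\prod_l(\sigma-b_l)+1.$$

*Step 2. The characteristic polynomial.* Choose distinct $(n+k)$-th roots of unity $b_1^0,\dots,b_k^0$, with $b_1^0=1$, and put
$$q^0(\sigma)=\frac{\sigma^{n+k}-1}{\prod_l(\sigma-b_l^0)}.$$
These data are real when $k=1$, and $\Psi(0,q^0,b^0)=\sigma^{n+k}$. The derivative of $\Psi$ in $(q,b)$ at this point is
$$(\dot q,\dot b)\mapsto\dot q(\sigma)\prod_l(\sigma-b_l^0)-q^0(\sigma)\sum_l\dot b_l\prod_{j\ne l}(\sigma-b_j^0).$$
Suppose this polynomial vanishes. Evaluating at $b_l^0$ gives $\dot b_l=0$, because $\sigma^{n+k}-1$ has simple roots. Then $\dot q=0$ as well. Both spaces have dimension $n+k$ over $\mathbb F$, so the derivative is invertible.

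By the implicit function theorem, the equation $\Psi(\omega,q,b)=\psi$ has a smooth solution $(q,b)$ near $(q^0,b^0)$ for all $(\omega,\psi)$ near $(0,\sigma^{n+k})$. Fix a small $\omega>0$. The resulting matrices $A'$ have characteristic polynomials $\omega^{n+k}\psi(s/\omega)$, which fill a neighborhood of $s^{n+k}$. This proves (i).

*Step 3. The adjugate.* Consider the nilpotent matrix $A'$ obtained for $\psi=\sigma^{n+k}$, and write $A=A(q_\omega)$. If $\omega$ was chosen small enough, then $q(0)\ne0$, every $b_l\ne0$, and $\operatorname{adj}A$ has no zero entry. In particular, $A$ is invertible and $A^{-1}$ has no zero entry.

Deleting row and column $w_l$ breaks the added walk. After a permutation, the remaining matrix is block triangular, with diagonal blocks $A$ and $\omega b_j$ for $j\ne l$. So this principal minor is nonzero. Therefore $A'$ has rank $n+k-1$, and $\operatorname{adj}A'=xy^T$, where $x$ and $y$ are right and left null vectors with $x_{w_l}y_{w_l}\ne0$ for all $l$.

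The null vector equations on $W$ give
$$x_W=\gamma^{-1}\omega^{n+k}x_{w_k}A^{-1}e_u,\qquad y_W^T=-y_{w_1}e_v^TA^{-1}.$$
Neither vector has a zero entry. This proves (ii) and completes the induction. $\square$
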